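\documentclass{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bi}{{\bm i}}
\newcommand{\bn}{{\bm n}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bd}{{\bm d}}
\newcommand{\be}{{\bm e}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}

\title{The cost of unknown scores in decomposing complete symmetry\\ for multi-way contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Okahara and Tahata showed that an $r^T$ table is completely symmetric if and only if it satisfies their $f$-divergence-based Gaussian symmetry model and has equal means, variances and correlations. Both components use the same known category scores. This study determines the cost of dropping that knowledge. We consider linear hypotheses on the bivariate margins that are invariant under relabelling of the variables, and require a single hypothesis to complete the decomposition for all increasing scores. For fixed $r\ge3$ and $T\to\infty$, the least possible number of degrees of freedom is asymptotically $r-1$ times the number used with known scores. This holds for the Kullback--Leibler divergence, the Hellinger distance, and every $f$ with $f'(0+)=-\infty$. An explicit model attains the bound, improving on the factor $r(r-1)/2$ that follows from earlier results. For Pearson's $\chi^2$ divergence, the asymptotic factor is $1$. Smooth nonlinear measures, such as rank correlations, do not remove the cost: when $f'(0+)=-\infty$ and $T$ is large and even, at least $r-2$ measures must be compared across pairs of variables, and $r$ measures suffice.
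\end{abstract}

\section{Introduction}\label{sec:intro}
Decompositions of the \textit{complete symmetry} (S) model are a standard tool for matched categorical data. They express symmetry as the conjunction of an asymmetry model and a hypothesis on the margins, so that a poor fit can be traced to one of the two. \citet{caussinus} decomposed symmetry of a square table into quasi-symmetry and marginal homogeneity. \citet{bd} extended this to quasi-symmetry and marginal symmetry of any order in multi-way tables, and \citet{tt} partitioned the corresponding test statistics.

For ordinal categories, scores give much smaller marginal hypotheses. Score-based asymmetry models were developed by \citet{agresti}, \citet{ka}, \citet{yamamoto} and \citet{otb}, among others. The result closest to this study is Theorem 2 of \citet{ota}. It states that the S model holds in an $r^T$ table if and only if the \textit{$f$-divergence-based Gaussian symmetry} (GS$[f]$) model and the \textit{second-moment equality} (ME$_2$) model both hold. For every $f$, the marginal component has only
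\[
N_0(T)=(T^2+3T-6)/2
\]
degrees of freedom (\textit{df}), whatever the number of categories.

The ME$_2$ model must be computed with the scores under which the GS$[f]$ model holds. An ordinal scale, however, supplies only their order. Ridits have been used to avoid choosing scores in square tables \citep{tat}, but there the asymmetry model is changed as well. We keep the GS$[f]$ model and ask for one marginal hypothesis that works for all scores. Earlier results offer two candidates. For the Kullback--Leibler (KL) divergence, one may use the second-order marginal symmetry of \citet{bd}. For any $f$, one may impose ME$_2$ for all scores simultaneously. As $T\to\infty$, these multiply the \textit{df} by $(r-1)^2$ and $r(r-1)/2$, respectively.

We find the optimal factor among linear hypotheses on the bivariate margins that treat all variables alike. For fixed $r\ge3$ and $T\to\infty$, it is exactly $r-1$ for the KL divergence and the Hellinger distance, and it is $1$ for Pearson's divergence. Thus the three divergences studied by \citet{ota}, which share one decomposition when the scores are known, behave differently when the scores are unknown. The main work is the lower bound.

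Section \ref{sec:prelim} fixes the notation and the class of hypotheses. Section \ref{sec:models} shows that ME$_2$ cannot simply be rescored and constructs two score-free models. Section \ref{sec:lower} gives the lower bounds, including one for nonlinear measures of association. Section \ref{sec:example} presents an example, and Section \ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Throughout, $r\ge3$ and $T\ge4$. The variables $X_1,\dots,X_T$ take values in $\{1,\dots,r\}$, and every cell $\bi=(i_1,\dots,i_T)$ has probability $\pi_\bi>0$. For $s\ne t$, the bivariate margin $\bm\pi^{st}$ has entries $\pi^{st}_{jk}=\Pr(X_s=j,X_t=k)$.

Let $\bn=\bn(\bi)=(n_1,\dots,n_r)^\top$ count the occurrences of each category in $\bi$. The cells with a given $\bn$ form a \textit{symmetric set} $D_\bn$. A function of the cell is \textit{symmetric} if it is constant on every $D_\bn$. We write $\pi^S_\bi$ for the average of $\bm\pi$ over the symmetric set containing $\bi$, so the S model is $\bm\pi=\bm\pi^S$. Expectation under the uniform distribution on $D_\bn$ is denoted by $\E^0_\bn$.

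\textit{Scores} are vectors $\bu$ with $u_1<\dots<u_r$, and we put $y_s=u_{i_s}$. The $\be_j$ are standard basis vectors. Finally, $\mathcal C$ is the space of symmetric $T\times T$ matrices with zero diagonal and zero row sums. It has dimension $T(T-3)/2$. Among symmetric arrays indexed by pairs $s\neq t$, its orthogonal complement consists of the arrays $b_s+b_t$.

\subsection{Gaussian Symmetry}\label{subsec:gs}
Let $f$ be strictly convex and twice differentiable on $(0,\infty)$. Put $F=f'$, with the usual standardization $F(1)=0$ and $F'(1)=1$. The GS$[f,\bu]$ model of \citet{ota} is
\begin{equation}\label{eq:gs}
F(\pi_\bi/\pi_\bi^S)=q(\bi)+\gamma_\bi,\qquad q(\bi)=\bm\alpha^\top\bm y+\bm y^\top\bm B\bm y,
\end{equation}
where $\bm B=(\beta_{st})$ is a symmetric matrix and $\gamma$ is a symmetric function. We call $f$ \textit{steep} if $F(0+)=-\infty$. Every power divergence with index $\lambda\le0$ is steep, including the KL divergence and the Hellinger distance. Pearson's divergence, with $F(x)=x-1$, is not.

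Call $q$ \textit{admissible} if $\max q-\min q<-F(0+)$ on each $D_\bn$. This is automatic for steep $f$. For admissible $q$, the average over $D_\bn$ of $F^{-1}(F(x)+q(\bi)-\max_{D_\bn}q)$ is continuous, strictly increasing and unbounded in $x\ge1$, and is at most $1$ at $x=1$. Hence \eqref{eq:gs} determines a unique conditional distribution on $D_\bn$. We denote its expectation by $\E^q_\bn$. Any mixture of these distributions with positive weights $w_\bn$ satisfies the GS$[f,\bu]$ model, and the mixture is symmetric only if $q$ is.

Suppose that $f$ is steep, and replace $q$ by $\kappa q$ with $\kappa\to\infty$. Since
\[
F(\pi_\bi/\pi^S_\bi)\le F(|D_\bn|)-\kappa\bigl\{\max\nolimits_{D_\bn}q-q(\bi)\bigr\},
\]
the conditional distribution converges to the uniform distribution on the maximizers of $q$ in $D_\bn$.

\subsection{Marginal Complements}
A function $h$ of the cell is \textit{pairwise} if it is a linear combination of the indicators $1\{i_s=j,i_t=k\}$, $s\ne t$. It is \textit{centered} if $\E^0_\bn h=0$ for all $\bn$, that is, if the S model implies $\E_{\bm\pi}h=0$.

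\begin{definition}\label{def:comp}
A \textit{linear marginal model} is a hypothesis of the form ``$\E_{\bm\pi}h=0$ for all $h\in\cH$'', where $\cH$ is a linear space of centered pairwise functions that is closed under permutations of the variables. Its \textit{df} is $\dim\cH$. It is a \textit{complement} of GS$[f,\bu]$ if every table satisfying both models is symmetric. It is a \textit{score-free complement} for $f$ if it is a complement for every $\bu$. The least \textit{df} of a score-free complement is denoted by $N_f(r,T)$.
\end{definition}

The ME$_2$ model states that $\E y_s$, $\E y_s^2$ and $\E y_sy_t$ ($s\neq t$) do not depend on $s$ and $t$. It is a linear marginal model, as are marginal homogeneity and second-order marginal symmetry.

\begin{lemma}\label{lem:alt}
Let $\cH$ be a complement of \textup{GS}$[f,\bu]$. Let $q$ in \eqref{eq:gs} be admissible, not symmetric, and invariant under a group $G$ of permutations of the variables. Then some nonzero $G$-invariant $h\in\cH$ satisfies $\E^q_\bn h\le0$ for all $\bn$.
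\end{lemma}

\begin{proof}
The theorem of \citet{stiemke} states that, for finitely many vectors, either a combination with strictly positive coefficients vanishes, or some linear functional is nonpositive on all of them and negative on at least one. Apply it to the $\E^q_\bn$, regarded as linear forms on the $G$-invariant elements of $\cH$. The second alternative is the claim. The first gives an asymmetric, $G$-invariant GS$[f,\bu]$ table under which every $G$-invariant $h\in\cH$ has mean zero. By averaging over $G$, every $h\in\cH$ then has mean zero, a contradiction.
\end{proof}

\section{Score-Free Decompositions}\label{sec:models}

\subsection{Rescoring the Second Moments}
One might hope that ME$_2$ with conventional scores is already score-free. The next result excludes this for every $f$, even if marginal homogeneity is added.

\begin{theorem}\label{thm:unique}
Fix $f$, $\bu$ and a symmetric $r\times r$ matrix $\bm K$. Consider the model stating that the univariate margins coincide and that $\E K_{X_sX_t}$ is the same for all $s\ne t$. It is a complement of \textup{GS}$[f,\bu]$ for infinitely many $T$ if and only if $K_{jk}=\lambda u_ju_k+a_j+a_k$ for some $\lambda\ne0$ and some $\bm a$. In particular, \textup{ME}$_2$ with scores $\bu^*$ fails to be a complement for all large $T$ unless $\bu^*$ is an affine function of $\bu$.
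\end{theorem}

The proof is in the Appendix.

\subsection{Top-Category Equality Model}
Although the two factors in $y_sy_t$ cannot both be rescored, one of them can be replaced by the indicator of the top category. This leads to the following model.

\begin{definition}
The \textit{top-category equality} (TE) model states that, for each category $j$,
\[
\pi^{st}_{rj}+\pi^{ts}_{rj}\ \text{ does not depend on }(s,t),\qquad
\sum_{t\ne s}\pi^{st}_{rj}\ \text{ does not depend on }s.
\]
\end{definition}

\begin{theorem}\label{thm:te}
For every $f$ and $\bu$, the \textup{S} model holds if and only if the \textup{GS}$[f,\bu]$ and \textup{TE} models hold. The \textup{TE} model has at most $(r-1)(T^2+T-4)/2$ df.
\end{theorem}

\begin{proof}
Necessity is clear. For sufficiency, we adapt the transposition argument of \citet{ota}. If $\tau$ exchanges the variables $s$ and $t$, then $q(\bi)-q(\tau\bi)=(y_s-y_t)L_{st}$, where
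\[
L_{st}=\alpha_s-\alpha_t+(\beta_{ss}-\beta_{tt})(y_s+y_t)+2\sum_{v\ne s,t}(\beta_{sv}-\beta_{tv})y_v .
\]
Put $g_s=1\{i_s=r\}$ and $h_{st}=(g_s-g_t)L_{st}$. Since $h_{st}(\tau\bi)=-h_{st}(\bi)$, this function is centered, and
\begin{equation}\label{eq:swap}
\E_{\bm\pi}h_{st}=\frac12\sum_\bi(\pi_\bi-\pi_{\tau\bi})h_{st}(\bi).
\end{equation}
By \eqref{eq:gs}, $\pi_\bi-\pi_{\tau\bi}$ has the sign of $(y_s-y_t)L_{st}$. Whenever $g_s\ne g_t$, the differences $g_s-g_t$ and $y_s-y_t$ have the same sign. Hence each term of \eqref{eq:swap} is positive unless $h_{st}(\bi)=0$.

Using $L_{ts}=-L_{st}$ and $g_sy_s=u_rg_s$, we obtain
\[
H:=\sum_{s<t}h_{st}=\sum_s\lambda_sg_s+\sum_{s\ne v}\Gamma_{sv}g_sy_v,\qquad
\Gamma_{sv}=2(T-1)\beta_{sv}+\beta_{ss}-\beta_{vv}-2\sum_{t\ne v}\beta_{tv},
\]
for some constants $\lambda_s$. The array $\Gamma$ is a symmetric array plus a function of $s$ plus a function of $v$. Under TE, the array $(\pi^{sv}_{rj})_{s\ne v}$ minus its average is antisymmetric with zero row and column sums, so it is orthogonal to $\Gamma$. That average is the corresponding probability under $\bm\pi^S$. Summing the second TE condition over $j$ also shows that $\Pr(X_s=r)$ is constant in $s$. Therefore $\E_{\bm\pi}H=\E_{\bm\pi^S}H=0$.

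It follows that $L_{st}=0$ on all cells with $i_s=r\ne i_t$. On these cells, $y_t$ and the remaining $y_v$ vary freely over at least two values each. All coefficients of $L_{st}$ therefore vanish, and $\bm\pi$ is invariant under every transposition.

To count the \textit{df}, note that TE says that each of the $r$ arrays $(\pi^{st}_{rj})_{s\neq t}$ has constant row sums, has constant column sums, and is orthogonal to $\mathcal C$. The array for $j=r$ is symmetric, and the sum of all $r$ arrays is $\Pr(X_s=r)$. Given the row conditions, the column conditions are thus needed only for $j\le r-2$, and orthogonality only for $j\le r-1$. The total is at most $(2r-2)(T-1)+(r-1)T(T-3)/2$, as claimed.
\end{proof}

\begin{remark}
If $\bm B=\bm O$, the proof uses only the equality of the probabilities $\Pr(X_s=r)$, which has $T-1$ \textit{df}. Unknown scores therefore cost nothing for the ordinal quasi-symmetry model of \citet{otb}.
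\end{remark}

\subsection{Pearson's Divergence}
For Pearson's divergence, four cells of each bivariate margin are enough.

\begin{definition}
The \textit{four-cell equality} (FE) model states that
\begin{itemize}
\item[(a)] $\sum_{t\ne s}\pi^{st}_{jk}$ does not depend on $s$, for $(j,k)=(1,2),(2,1),(1,r),(r,1)$;
\item[(b)] $\pi^{st}_{1r}+\pi^{st}_{r1}$ does not depend on $(s,t)$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:pearson}
For $f(x)=(x-1)^2/2$, the \textup{FE} model is a score-free complement, and
\[
N_0(T)\le N_f(r,T)\le N_0(T)+T-1 .
\]
\end{theorem}

The proof is in the Appendix. Table \ref{tab:df} compares the models.

\begin{table}[ht]
\caption{Degrees of freedom of marginal models. The entries for TE and FE are upper bounds.}
\label{tab:df}
\centering
\begin{tabular}{llr}
\toprule
Model & \textit{df} & $r=5$, $T=10$\\
\midrule
Second-order marginal symmetry & $(T-1)(r-1)+\binom T2(r-1)^2-\binom r2$ & 746\\[2pt]
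ME$_2$ for all scores & $(T-1)(r-1)+\{\binom T2-1\}\binom r2$ & 476\\[2pt]
TE & $(r-1)(T^2+T-4)/2$ & 212\\
FE & $N_0(T)+T-1$ & 71\\
ME$_2$ for known scores & $N_0(T)$ & 62\\
\bottomrule
\end{tabular}
\end{table}

\section{Lower Bounds}\label{sec:lower}

\subsection{Linear Marginal Models}\label{subsec:linear}
The main result shows that, for steep $f$, the TE model is optimal to leading order in $T$.

\begin{theorem}\label{thm:main}
For each $r\ge3$ there is a $T_0(r)$ such that, for every steep $f$ and every $T\ge T_0(r)$,
\[
N_f(r,T)\ge(r-1)\,\frac{T(T-3)}2 .
\]
\end{theorem}

Theorems \ref{thm:te}--\ref{thm:main} give the following.

\begin{corollary}
For fixed $r\ge3$,
\[
\lim_{T\to\infty}\frac{N_f(r,T)}{N_0(T)}=
\begin{cases}
r-1,&\text{if $f$ is steep},\\
1,&\text{for Pearson's divergence}.
\end{cases}
\]
\end{corollary}

\begin{remark}
In the partition of test statistics in \citet{ota}, the \textit{df} of the two components add up to that of the S model. This requires a complement with exactly $N_0(T)$ \textit{df}. For steep $f$ and large $T$, no score-free complement has that property.
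\end{remark}

The counterexamples behind Theorem \ref{thm:main} come from a single family. Let $p\in\{1/5,1/2\}$, with $T$ even if $p=1/2$. Put $\ell=\lfloor pT\rfloor$ and $W=\{1,\dots,\ell\}$. Let $\bn^W$ count the categories among the variables in $W$, and define
\begin{equation}\label{eq:q}
\bd=\bn^W-\frac\ell T\bn,\qquad
q=-(\bu^\top\bd)^2=-\Bigl(\sum_{s\in W}y_s-\frac\ell T\sum_{s=1}^Ty_s\Bigr)^2 .
\end{equation}
The vector $\bd$ lies in $Z=\{\bd\in\R^r:\sum_jd_j=0\}$. Write $\E^\infty_\bn=\lim_{\kappa\to\infty}\E^{\kappa q}_\bn$. For steep $f$, this is the uniform average over the cells of $D_\bn$ that minimize $|\bu^\top\bd|$, and so does not depend on $f$. Such cells solve a number partitioning problem \citep[see][]{mertens}. We exploit the fact that its solutions are very sensitive to the scores.

For a quadratic form $Q$ on $Z$ and an $r\times r$ matrix $\bm K$ with zero diagonal, put
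\[
h_{Q,\bm K}=Q(\bd)-\E^0_\bn Q(\bd)+\bd^\top\bm K\bn/T .
\]
Call a linear space $\cQ$ of quadratic forms on $Z$ \textit{adequate} if, for every $\bu$, there is a nonzero pair $(Q,\bm K)$ with $Q\in\cQ$ such that
\begin{equation}\label{eq:adequate}
\E^\infty_\bn h_{Q,\bm K}\le0\quad\text{for all }\bn .
\end{equation}
When $p=1/2$, we additionally require $\bm K=\bm O$.

\begin{proposition}\label{prop:key}
For all $T$ that are sufficiently large in terms of $r$, an adequate space has dimension at least $r-1$ if $p=1/5$, and at least $r-2$ if $p=1/2$.
\end{proposition}

The proposition is proved in the Appendix. To convert it into a bound on the \textit{df}, we use representations of the symmetric group. For an earlier use of representation theory in symmetry models, see \citet{mccullagh}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\cH$ be a score-free complement. Take $p=1/5$ and $T\ge10$, and let $G$ consist of the permutations preserving $W$. A $G$-invariant pairwise function is a polynomial of degree at most two in $(\bd,\bn)$. If it is centered, it has the form $h_{Q,\bm K}$. Indeed, terms linear in $\bd$ are absorbed into $\bm K$ because $\sum_jn_j=T$, and centering determines the part that depends only on $\bn$. The diagonal of $\bm K$ can be removed by subtracting a constant from each column, because $\sum_jd_j=0$.

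We use the following consequences of Young's rule \citep[Chapter 7]{diaconis}. The arrays $(c_{st})_{s\ne t}$ decompose into irreducible representations as
\[
S^{(T)}\oplus2S^{(T-1,1)}\oplus S^{(T-2,2)}\oplus S^{(T-2,1,1)},
\]
and the first two types together make up the arrays $a_s+b_t$. The representation $S^{(T-2,2)}$ has dimension $T(T-3)/2$ and a one-dimensional space of $G$-fixed vectors. The representation $S^{(T-2,1,1)}$ has no nonzero $G$-fixed vector.

The pairwise functions are spanned by the images of the equivariant maps $c\mapsto\sum_{s\neq t}c_{st}1\{i_s=j,i_t=k\}$. Hence only these four types occur in $\cH$. The components of the first two types lie in the span of the functions $1\{i_s=j\}(n_k-1\{j=k\})$, so their $G$-invariant elements can be written with $Q=0$. Let $\mu$ be the multiplicity of $S^{(T-2,2)}$ in $\cH$. It follows that every $G$-invariant element of $\cH$ equals some $h_{Q,\bm K}$ with $Q$ in a fixed space $\cQ$ of dimension at most $\mu$.

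For any $\bu$, apply Lemma \ref{lem:alt} to $\kappa q$, with $q$ as in \eqref{eq:q}. Normalize the resulting functions and take a limit point as $\kappa\to\infty$. This gives a nonzero $G$-invariant element of $\cH$ satisfying \eqref{eq:adequate}. Thus $\cQ$ is adequate, and Proposition \ref{prop:key} yields $\mu\ge r-1$. Finally, $\dim\cH\ge\mu T(T-3)/2$.
\end{proof}

\subsection{Nonlinear Measures of Association}
The usual score-free measures, such as Kendall's tau, Spearman's rho and the Goodman--Kruskal gamma, are smooth but nonlinear functions of a bivariate margin. The case $p=1/2$ of Proposition \ref{prop:key} covers them.

\begin{theorem}\label{thm:nonlinear}
Let $r\ge4$, let $f$ be steep, and let $T$ be even and sufficiently large in terms of $r$. Let $\Phi_1,\dots,\Phi_M$ be continuously differentiable functions of a positive $r\times r$ probability table, with $M\le r-3$. Then there exist scores $\bu$ and an asymmetric \textup{GS}$[f,\bu]$ table such that all univariate margins coincide, every bivariate margin is symmetric, and each $\Phi_a(\bm\pi^{st})$ is the same for all $s\ne t$.
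\end{theorem}

The proof is in the Appendix. For $r\ge6$, the three measures just named therefore fail even when used together. The bound on $M$ is nearly sharp. If the $r$ entries in the last row of $\bm\pi^{st}$ do not depend on $(s,t)$, then TE holds, so $r$ measures suffice.

\section{Example}\label{sec:example}
The mechanism can be checked by hand for $r=3$ and $T=10$. Take a steep $f$, the scores $\bu=(0,1,5)^\top$, and
\[
q=-\kappa(y_1+\dots+y_5-y_6-\dots-y_{10})^2 .
\]
Every resulting table is invariant under permutations within each half and under exchange of the halves. It therefore has homogeneous margins and only two kinds of pairs. Put $\Delta=X_1+\dots+X_5-X_6-\dots-X_{10}$. Then
\[
\E_{\bm\pi}\Delta^2-\E_{\bm\pi^S}\Delta^2=\tfrac{400}{9}\,(\E X_1X_2-\E X_1X_6),
\]
so ME$_2$ with the integer scores $1,2,3$ holds exactly when the left side vanishes.

For $\bn=(4,5,1)^\top$, the maximizers of $q$ split the scores as $(5,0,0,0,0\mid1,1,1,1,1)$. They have $\Delta^2=9$, whereas $\E^0_\bn\Delta^2=41/9$. For $\bn=(8,2,0)^\top$, the maximizers have $\Delta^2=0$, whereas $\E^0_\bn\Delta^2=16/9$. For large $\kappa$, the differences $\E^q_\bn\Delta^2-\E^0_\bn\Delta^2$ thus take both signs, and positive weights on all symmetric sets can be chosen to make their average zero. The resulting GS$[f,\bu]$ table is asymmetric, yet its means, variances and correlations under integer scores are all equal.

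\section{Conclusion}\label{sec:conclusion}
Within the linear marginal models of Definition \ref{def:comp}, the decomposition of \citet{ota} can be made independent of the scores. As $T\to\infty$, the optimal \textit{df} is multiplied by $r-1$ for steep divergences and is unchanged to leading order for Pearson's divergence.

The lower bounds are worst-case statements, in which the scores of the counterexample may depend on the marginal model. The threshold $T_0(r)$ comes from a compactness argument and is not explicit. Two questions remain open: the exact value of $N_f(r,T)$ for small $T$, and the optimal factor for power divergences with index $\lambda>0$, $\lambda\ne1$, where Theorem \ref{thm:te} gives the upper bound $r-1$.

\section*{Appendix: Proofs}

\subsection*{Proof of Theorem \ref{thm:unique}}
If $\bm K$ has the stated form, the model implies ME$_2$ with scores $\bu$, and Theorem 2 of \citet{ota} applies.

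For the converse, replace $K_{jk}$ by $K_{jk}-(K_{jj}+K_{kk})/2$, which does not change the model. We must show that $K_{jk}$ is now a nonzero multiple of $(u_j-u_k)^2$. Choose $c\in(u_1,u_r)$ different from every score, and put $z_j=u_j-c$. Take
\[
q=\kappa z_{i_1}\,T^{-1}\sum_tz_{i_t},\qquad 0<\kappa(u_r-u_1)^2<-F(0+).
\]
Up to a constant, this is an admissible, nonsymmetric function of the form \eqref{eq:gs}. Write $\bm\nu=\bn/T$ and $m=\bm\nu^\top\bm z$. On $D_\bn$, the variable $X_1$ has probabilities $\nu_j\rho_j$, where
\[
F(\rho_j)=\kappa mz_j+\gamma,\qquad\sum_j\nu_j\rho_j=1 .
\]
These equations do not involve $T$. By strict monotonicity, they define $\bm\rho$ as a continuous function of $\bm\nu$ on the open simplex. Since $\min_j\rho_j\le1\le\max_j\rho_j$, we have $F(\rho_j)=O(m)$. Hence $\rho_j-1=\kappa mz_j+\gamma+o(m)$ as $m\to0$. Averaging with weights $\nu_j$ gives $\gamma=o(m)$, so $(\rho_j-1)/m\to\kappa z_j$.

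Apply Lemma \ref{lem:alt} with $G$ the stabilizer of the first variable. The $G$-invariant elements of $\cH$ are the centered versions of $\psi_{i_1}+\lambda T^{-1}\sum_tK_{i_1i_t}$. We may assume that $\sum_j\psi_j=0$, that $\lambda=0$ if $\bm K=\bm O$, and that $\|\bm\psi\|+|\lambda|=1$. A limit point as $T\to\infty$ satisfies
\[
\sum_j\nu_j(\rho_j-1)\{\psi_j+\lambda(\bm K\bm\nu)_j\}\le0
\]
throughout the open simplex. Divide by $m$ and approach $m=0$ from both sides. This shows that the quadratic form $\sum_{j,k}\nu_j\nu_kz_j(\psi_j+\lambda K_{jk})$ vanishes on an open part of the hyperplane $\bm z^\top\bm\nu=0$. It is therefore divisible by $\bm z^\top\bm\nu$. Its diagonal coefficients identify the other factor as $\bm\psi^\top\bm\nu$, and its off-diagonal coefficients then give
\[
\lambda K_{jk}(z_j+z_k)=-(z_j-z_k)(\psi_j-\psi_k).
\]
If $\lambda=0$, then $\bm\psi=\bm0$, contrary to the normalization. Thus $\lambda\ne0$ and $\bm K\ne\bm O$.

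For $j\neq k$, put $A_{jk}=K_{jk}/(u_j-u_k)$. We have shown that $A_{jk}(u_j+u_k-2c)$ has the form $\phi_j-\phi_k$. Using two values of $c$, we find that $A_{jk}=g_j-g_k$ for some $\bm g$, and that $(g_j-g_k)(u_j+u_k)$ also has this form. Summing the last expression cyclically over three categories shows that the three points $(u_j,g_j)$ are collinear. Hence $\bm g$ is affine in $\bu$, as required. The final assertion follows by taking $K_{jk}=u_j^*u_k^*$. \qed

\subsection*{Proof of Theorem \ref{thm:pearson}}
Let $\bar y=T^{-1}\sum_sy_s$, which depends only on $\bn$. After subtracting a symmetric function, we can write
\[
q=\sum_s\phi_s(y_s)+\bm y^\top\bm C\bm y,\qquad \phi_s(y)=(a_s+b_s\bar y)y+c_sy^2,
\]
with $\sum_s a_s=\sum_s b_s=\sum_s c_s=0$ and $\bm C\in\mathcal C$. Then $\E^0_\bn q=0$, so the model reads $\pi_\bi=\pi^S_\bi(1+q(\bi))$. Put $\bm\nu=\bn/T$. Since $\sum_s\phi_s=0$ and $\bm C\in\mathcal C$,
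\[
\E^0_\bn[q\mid X_s=j]=\frac T{T-1}\Bigl\{\phi_s(u_j)-\sum_l\nu_l\phi_s(u_l)\Bigr\}.
\]

Let $(j,k)$ be $(1,2)$ or $(1,r)$. Let $\langle\cdot\rangle$ denote the average over $\bn$ with weights proportional to $\Pr(D_\bn)n_jn_k$. Because $\sum_{t\ne s}\pi^{st}_{jk}=\E[1\{X_s=j\}n_k]$, condition (a) for $(j,k)$ and $(k,j)$ gives
\[
\langle\sigma(u_j-\bar y)-c_sR\rangle=\langle\sigma(u_k-\bar y)-c_sR\rangle=0,
\]
where $\sigma=a_s+b_s\bar y+c_s(u_j+u_k)$ and $R=\sum_l\nu_l(u_l-u_j)(u_l-u_k)$. Subtraction yields $\langle\sigma\rangle=0$, and then
\[
b_s\bigl(\langle\bar y^2\rangle-\langle\bar y\rangle^2\bigr)+c_s\langle R\rangle=0 .
\]
The variance is positive for both choices of $(j,k)$. The average $\langle R\rangle$ is positive for $(1,2)$ and negative for $(1,r)$. Hence $b_s=c_s=0$, and $\langle\sigma\rangle=0$ gives $a_s=0$.

Now $q=\bm y^\top\bm C\bm y$. For distinct $s,t,v,v'$, the zero row sums of $\bm C$ give
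\[
\E^0_\bn[q\mid X_s=1,X_t=r]=2C_{st}\,\E^0_\bn[(u_1-y_v)(u_r-y_{v'})\mid X_s=1,X_t=r].
\]
The expectation on the right is nonpositive, and it is negative when $n_2=T-2$. Thus $\pi^{st}_{1r}=A-A'C_{st}$, where $A$ and $A'>0$ do not depend on $(s,t)$. By (b), the off-diagonal entries of $\bm C$ are equal, so $\bm C=\bm O$ and the table is symmetric.

Condition (a) imposes at most $4(T-1)$ constraints. Given (a), the symmetric array in (b) has constant row sums, so (b) adds at most $\dim\mathcal C$ constraints. The total is at most $N_0(T)+T-1$.

For the lower bound, the expression for $L_{st}$ shows that $q$ in \eqref{eq:gs} is symmetric exactly when $\bm\alpha$, the diagonal of $\bm B$ and the off-diagonal of $\bm B$ are each constant. The centered functions $\tilde q=q-\E^0_\bn q$ therefore form a space of dimension $N_0(T)$. For fixed $\bm\pi^S$, a linear marginal model imposes homogeneous linear conditions on $\tilde q$ in $\bm\pi=\bm\pi^S(1+\tilde q)$. Fewer than $N_0(T)$ conditions leave a nonzero solution, which can be scaled to make $\bm\pi$ positive. \qed

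\subsection*{Proof of Proposition \ref{prop:key}}
We begin with a statement about quadratic forms $Q(\bm\xi)=\sum_{j,l}Q_{jl}\xi_j\xi_l$, where $Q_{jl}=Q_{lj}$. Forms satisfying (A) and (B) below are Lorentzian in the sense of \citet{bh}, although no result of that theory is needed.

\begin{lemma}\label{lem:dim}
Let $\cQ$ be a linear space of quadratic forms on $\R^k$, $k\ge1$. Suppose that, for every $\bm\delta$ in a dense subset of $(0,\infty)^k$, some nonzero $Q\in\cQ$ satisfies
\begin{itemize}
\item[\textup{(A)}] $Q_{jl}\ge0$ for all $j,l$;
\item[\textup{(B)}] $Q\le0$ on the hyperplane $\bm\delta^\perp$.
\end{itemize}
Then $\dim\cQ\ge k-1$. If $Q$ can always be chosen so that, in addition,
\begin{itemize}
\item[\textup{(C)}] $Q_{j,j+1}\le9(Q_{jj}+Q_{j+1,j+1})$ whenever $\delta_{j+1}<\delta_j<\frac32\delta_{j+1}$,
\end{itemize}
then $\dim\cQ\ge k$.
\end{lemma}

\begin{proof}
We prove both assertions by induction, the case $k=1$ being immediate. By normalizing $Q$ and taking limits, the hypothesis extends to every nonzero $\bm\delta\in[0,\infty)^k$. Let $\cQ'$ be the space of restrictions to $\xi_k=0$. The form associated with $\bm\delta=\be_k$ has zero restriction by (A) and (B). Hence $\dim\cQ\ge\dim\cQ'+1$.

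Write $\bm\xi=(\bm\xi',\xi_k)$. For positive $\bm\delta'\in\R^{k-1}$, consider a form $Q$ associated with $(\bm\delta',0)$. If its restriction is nonzero, that restriction satisfies the hypothesis for $\bm\delta'$. Otherwise, call $\bm\delta'$ exceptional. In that case $Q=\xi_k(\bm g^\top\bm\xi'+\beta\xi_k)$. Conditions (A) and (B) force $\beta=0$ and force $\bm g$ to be parallel to $\bm\delta'$. Thus $\xi_k\,\bm\delta'^\top\bm\xi'\in\cQ$.

If the exceptional vectors do not span $\R^{k-1}$, the others are dense, and the induction hypothesis applied to $\cQ'$ completes the proof. If they do span, then $\cQ$ contains $\xi_1\xi_k,\dots,\xi_{k-1}\xi_k$, which proves the first assertion.

For the second assertion, suppose that these $k-1$ forms span $\cQ$. Choose a positive $\bm\delta=(\bm\delta',\delta_k)$ with $\delta_k<\delta_{k-1}<\frac32\delta_k$, and let $Q=\xi_k\,\bm g^\top\bm\xi'$ be its form. By (B), $(\bm\delta'^\top\bm\xi')(\bm g^\top\bm\xi')\ge0$ for all $\bm\xi'$, so $\bm g$ is a positive multiple of $\bm\delta'$. Then $Q_{k-1,k}>0=Q_{k-1,k-1}=Q_{kk}$, contradicting (C).
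\end{proof}

Suppose that the proposition fails for infinitely many $T$. Along a subsequence, the offending adequate spaces have a common dimension and converge in the Grassmannian to a space $\cQ$ of that dimension. We show that $\cQ$ satisfies Lemma \ref{lem:dim} with $k=r-1$, including (C) when $p=1/5$. This gives a contradiction. Below, $c$ denotes constants depending only on $r$.

\medskip
\noindent\textit{Step 1: limiting inequalities.}
Fix $\bu$. Normalize the pairs in \eqref{eq:adequate} and take a limit point $(Q,\bm K)\ne(0,\bm O)$. Then $Q\in\cQ$.

Choose a category $o$ and nonnegative integers $\bm m=(m_j)_{j\ne o}$. Consider the symmetric set with $n_j=m_j$ for $j\ne o$, all remaining variables being in category $o$. As $T\to\infty$, the possible values of $\bd$ on this set converge to the points of
\[
\Lambda(o,\bm m)=\Bigl\{\sum_{j\ne o}(J_j-pm_j)(\be_j-\be_o):J_j\in\{0,\dots,m_j\}\Bigr\},
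\]
where $J_j=n^W_j$. Under $\E^0_\bn$, the $J_j$ converge to independent binomial variables with parameters $(m_j,p)$. Also, $\bn/T\to\be_o$.

Call $\bd\in\Lambda(o,\bm m)$ \textit{optimal} if it is the unique minimizer of $|\bu^\top\bd|$ on $\Lambda(o,\bm m)$, where uniqueness is up to sign when $p=1/2$. The corresponding counts $J_j$ then give the minimizers for all large $T$. Passing to the limit in \eqref{eq:adequate}, we obtain
\begin{equation}\label{eq:limit}
Q(\bd)+\sum_{j\ne o}d_jK_{jo}\le p(1-p)\sum_{j\ne o}m_jQ(\be_j-\be_o)\qquad\text{for every optimal }\bd .
\end{equation}

\medskip
\noindent\textit{Step 2: control of $\bm K$.}
Let only one $m_j$ be nonzero. If $p=1/2$, take $m_j=2$. Then $\bd=\bm0$ is optimal, and \eqref{eq:limit} gives $Q(\be_j-\be_o)\ge0$. If $p=1/5$, take $m_j=1$ and $m_j=4$. The optimal points are $-(\be_j-\be_o)/5$ and $(\be_j-\be_o)/5$, respectively, and \eqref{eq:limit} gives
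\begin{equation}\label{eq:K}
-\tfrac35Q(\be_j-\be_o)\le K_{jo}\le3Q(\be_j-\be_o).
\end{equation}
In both cases, $Q(\be_j-\be_o)\ge0$ and $Q\ne0$. Rescale the pair so that $\|Q\|=1$. Then $\|\bm K\|\le c$, and since $|d_j|\le m_j$ for $j\neq o$,
\begin{equation}\label{eq:linear}
Q(\bd)\le c\sum_{j\ne o}m_j\qquad\text{for every optimal }\bd .
\end{equation}

From now on, identify $Z$ with $\R^{r-1}$ through $\bd=\sum_{j=1}^{r-1}\xi_j(\be_{j+1}-\be_j)$. Then $\bu^\top\bd=\bm\delta^\top\bm\xi$, where $\delta_j=u_{j+1}-u_j$, and the integer vectors of $Z$ correspond to $\mathbb Z^{r-1}$. Norms, orthogonality and the coefficients $Q_{jl}$ refer to these coordinates. In particular, $Q_{jj}\ge0$.

\medskip
\noindent\textit{Step 3: condition (C).}
Let $p=1/5$ and $t=\delta_j/\delta_{j+1}\in(1,3/2)$. Take $o=j+1$, $m_j=4$ and $m_{j+2}=1$, with all other counts zero. On $\Lambda(o,\bm m)$,
\[
5\xi_j\in\{4,-1,-6,-11,-16\},\qquad5\xi_{j+1}\in\{-1,4\},
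\]
and the other coordinates vanish. At the pair $(-1,-1)$, the value of $5|t\xi_j+\xi_{j+1}|$ is $t+1$. At $(4,-1)$, $(-1,4)$ and $(-6,4)$, the values are $4t-1$, $4-t$ and $6t-4$, all larger than $t+1$. The remaining values exceed $7$. Thus $\xi_j=\xi_{j+1}=-1/5$ is optimal, with $d_j=1/5$ and $d_{j+2}=-1/5$. By \eqref{eq:limit} and \eqref{eq:K},
\[
2Q_{j,j+1}\le15Q_{jj}+3Q_{j+1,j+1}-5K_{jo}+5K_{j+2,o}\le18(Q_{jj}+Q_{j+1,j+1}),
\]
which is (C).

\medskip
\noindent\textit{Step 4: long optimal vectors.}
Let $\bm a$ be a primitive integer vector of $Z$, with entries $a_1,\dots,a_r$ as a vector of $\R^r$. Take $o=1$. For $j\ge2$, choose $m_j\equiv-a_j\pmod{1/p}$ with $|a_j|\le m_j<|a_j|+1/p$. Then $J_j=p(a_j+m_j)$ is an integer in $[0,m_j]$, so $p\bm a\in\Lambda(1,\bm m)$.

Any two points of $\Lambda(1,\bm m)$ differ by an integer vector. By primitivity, its points on the line $\R\bm a$ belong to $(p+\mathbb Z)\bm a$. Among these, $p\bm a$ is the unique shortest, up to sign if $p=1/2$. Suppose that $\bm\delta\in\bm a^\perp$ is orthogonal to no point of $\Lambda(1,\bm m)$ off this line. Then $p\bm a$ is optimal for every vector outside $\bm a^\perp$ that is sufficiently close to $\bm\delta$. Such $\bm\delta$ are dense in $\bm a^\perp$.

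Consequently, the open set $U_{\bm a}$ of vectors $\bm\delta\in\R^{r-1}$ for which $p\bm a$ is optimal contains $\bm a^\perp$ in its closure. By \eqref{eq:linear}, the form attached to any positive $\bm\delta\in U_{\bm a}$ satisfies
\begin{equation}\label{eq:small}
Q(\bm a/\|\bm a\|)\le c/\|\bm a\| .
\end{equation}

\medskip
\noindent\textit{Step 5: conditions (A) and (B).}
Fix a positive $\bm\delta^0$ and $\varepsilon>0$. Let $\mathcal N$ be a finite $\varepsilon$-net of the unit sphere of $(\bm\delta^0)^\perp$. Choose an open ball $\mathcal B$ around $\bm\delta^0$, inside the positive orthant and of radius less than $\varepsilon$. Take it so small that, for all $\bm\delta\in\mathcal B$ and $\bm\xi\in\mathcal N$, the hyperplane $\bm\delta^\perp$ contains a unit vector within $\varepsilon/2$ of $\bm\xi$.

For $\bm\xi\in\mathcal N$, let $O_{\bm\xi}$ be the union of the $U_{\bm a}$ over primitive $\bm a$ such that $\|\bm a\|>1/\varepsilon$ and $\bm a/\|\bm a\|$ is within $\varepsilon$ of $\bm\xi$. This open set is dense in $\mathcal B$. To see this, take $\bm\delta\in\mathcal B$ and a unit vector in $\bm\delta^\perp$ within $\varepsilon/2$ of $\bm\xi$. Since $r-1\ge2$, this vector is a limit of directions of primitive vectors $\bm a$ with $\|\bm a\|\to\infty$. The distance from $\bm\delta$ to $\bm a^\perp$ then tends to zero, so Step 4 places $\bm\delta$ in the closure of $O_{\bm\xi}$.

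A finite intersection of dense open sets is nonempty, so some $\bm\delta\in\mathcal B$ lies in every $O_{\bm\xi}$. By \eqref{eq:small} and $\|Q\|=1$, its form is at most $c\varepsilon$ on the unit sphere of $(\bm\delta^0)^\perp$. Let $\varepsilon\to0$ and take a limit point. We obtain $Q\in\cQ$ of norm one that satisfies (B) for $\bm\delta^0$ and has $Q_{jj}\ge0$. When $p=1/5$, it also satisfies (C), because the condition on $\bm\delta$ in (C) is open.

Finally, evaluating (B) at $\bm\xi=\be_j/\delta_j^0-\be_l/\delta_l^0$ gives $Q_{jl}\ge0$ for $j\neq l$. Hence (A) holds, and Lemma \ref{lem:dim} applies. \qed

\subsection*{Proof of Theorem \ref{thm:nonlinear}}
Take $p=1/2$. Let $G$ be generated by the permutations within $W$, the permutations within its complement, and an exchange of the two halves. The function $q$ in \eqref{eq:q} is $G$-invariant. A $G$-invariant distribution has homogeneous margins and only two bivariate margins: $\bm P^{\mathrm w}$ within a half and $\bm P^{\mathrm b}$ between the halves. Both are symmetric. For such a distribution on $D_\bn$, counting pairs gives
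\begin{equation}\label{eq:wb}
\bm P^{\mathrm w}-\bm P^{\mathrm b}=c_T\bigl(\E\,\bd\bd^\top-\E^0_\bn\bd\bd^\top\bigr),\qquad c_T=\frac1{\ell(\ell-1)}+\frac1{\ell^2}.
\end{equation}

If some category occurs at least $T-1$ times, then $G$ is transitive on $D_\bn$. The conditional distribution on such a set is therefore uniform for all $\bu$ and $\kappa$. The bivariate margins of these uniform distributions are $\be_j\be_j^\top$ and $\{(T-2)\be_j\be_j^\top+\be_j\be_k^\top+\be_k\be_j^\top\}/T$, which span the symmetric matrices. Their mixtures with positive weights thus fill an open subset $\Omega$ of the positive symmetric probability tables.

Let $\mathcal Z$ be the space of symmetric $r\times r$ matrices with zero row sums. Choose $\bm P_0\in\Omega$ at which the derivative of $\bm\Phi=(\Phi_1,\dots,\Phi_M)$ along $\mathcal Z$ has maximal rank $\mu$. Let $\bm\pi^0$ be a mixture as above with bivariate margin $\bm P_0$. Select $\mu$ components $\bm\Phi^*$ whose derivatives along $\mathcal Z$ are independent at $\bm P_0$. By the constant rank theorem, on symmetric tables near $\bm P_0$ the map $\bm\Phi$ is a function of $\bm\Phi^*$ and the row sums. It therefore suffices to obtain $\bm\Phi^*(\bm P^{\mathrm w})=\bm\Phi^*(\bm P^{\mathrm b})$ with both margins near $\bm P_0$.

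Let $\bm\pi^{(\bn)}$ be the conditional distribution on $D_\bn$ determined by $\kappa q$, $\kappa>0$. For $0<\varepsilon<1$ and a positive probability vector $\bm w$, the table
\[
\bm\pi=(1-\varepsilon)\bm\pi^0+\varepsilon\sum_\bn w_\bn\bm\pi^{(\bn)}
\]
is an asymmetric, $G$-invariant GS$[f,\bu]$ table. Its bivariate margins tend to $\bm P_0$ as $\varepsilon\to0$. This proves the theorem if $\mu=0$.

Suppose that $\mu\ge1$, and let $A:\mathcal Z\to\R^\mu$ be the derivative of $\bm\Phi^*$ at $\bm P_0$. The matrices $\bd\bd^\top$, $\bd\in Z$, span $\mathcal Z$. The components of $\bd\mapsto A(\bd\bd^\top)$ are therefore $\mu\le r-3$ independent quadratic forms. By Proposition \ref{prop:key}, their span is not adequate. Hence there are scores $\bu$ for which the vectors
\[
\bm v_\bn=A\bigl(\E^{\kappa q}_\bn\bd\bd^\top-\E^0_\bn\bd\bd^\top\bigr),
\]
taken in the limit $\kappa=\infty$, are not all contained in any closed half-space bounded by a hyperplane through the origin. The origin is then interior to their convex hull, and this remains true for a large finite $\kappa$, which we now fix. Consequently, on a small closed ball around the origin there is a continuous choice of positive probability vectors $\bm w(\bm x)$ with $\sum_\bn w_\bn(\bm x)\bm v_\bn=\bm x$.

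Use these weights in $\bm\pi$. By \eqref{eq:wb} and differentiability,
\[
\bm\Psi_\varepsilon(\bm x):=\frac{\bm\Phi^*(\bm P^{\mathrm w})-\bm\Phi^*(\bm P^{\mathrm b})}{\varepsilon c_T}\longrightarrow\bm x
\]
uniformly on the ball as $\varepsilon\to0$. For small $\varepsilon$, the continuous map $\bm x\mapsto\bm x-\bm\Psi_\varepsilon(\bm x)$ sends the ball into itself. Brouwer's fixed point theorem gives a zero of $\bm\Psi_\varepsilon$, and the corresponding table has the required properties. \qed

\end{document}
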